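\documentclass[pra,aps]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Worst-case dynamics of degree-weighted heuristics for vertex cover}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Weigt's heuristics for vertex cover repeatedly select a vertex, with a
weight $w_d$ depending on its current degree $d$, and then treat and
remove its surroundings up to a depth $k$. They were designed for random
graphs. We ask for which weights the expected size of the cover stays
within a constant factor of the optimum on every graph. For power-law
weights we find the order of the worst-case ratio, as the maximum degree
$\Delta$ grows, for every fixed exponent and depth. At depth zero, with
$w_d=d^\alpha$ and $\alpha>1$, the ratio is asymptotic to
$\alpha^{-2/\alpha}(\ln\Delta)^{1-1/\alpha}/\Gamma(1+1/\alpha)$. At depth
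one it is not monotone in the bias: $w_d=d^{-\beta}$ gives the factor 2 at
$\beta=0$, a power of $\ln\Delta$ for $0<\beta<1$, the factor 2 again at
$\beta=1$, and a power of $\Delta$ beyond. For arbitrary positive weights
that are nondecreasing (depth zero) or nonincreasing (depth one), we give
a necessary and sufficient condition for a bounded ratio. At depth two or
more the ratio is never bounded.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Large instances of hard optimization problems are usually left to fast
heuristics. Such a heuristic can be judged by its typical performance on a
random ensemble, or by its performance on the input that suits it least.
The two judgements need not agree. For vertex cover, the natural rule of
always covering a vertex of largest degree can miss the optimum by a
factor $\ln\Delta$ on graphs of maximum degree $\Delta$ \cite{Jo,Lo}. The
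cruder rule of covering a random end of an edge loses at most a factor 2
in expectation \cite{Pi}.

Weigt \cite{We} placed these rules, together with random greedy
independent sets and leaf removal, in a single family. A member of the
family is specified by a depth $k$ and by selection weights $w_d$, which
say how strongly vertices of degree $d$ are preferred. He studied the
resulting graph reduction on sparse random graphs. In the cases he
computed, a stronger bias gave a smaller cover. He made no claim about
arbitrary inputs, and it is natural to ask what the bias costs there:
\emph{which selection weights come with a guarantee, and how fast does the
worst case deteriorate for the others?}

One might expect the worst case to become steadily worse as the bias
increases. We find that it does not. At depth one, uniform selection is
known to give a factor 2 \cite{Ve}. A preference $d^{-\beta}$ for small
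degrees destroys this guarantee for every $0<\beta<1$, but the factor 2
returns at $\beta=1$. Thus selecting a vertex with probability inversely
proportional to its degree, and covering its neighbours, is a
2-approximation in expectation. To our knowledge this has not been noticed
before. Theorem~\ref{th:power} gives the ratio for all power laws.
Theorem~\ref{th:regular} gives it up to absolute constants, as an explicit
sum over degree scales, for a large class of weights.
Theorem~\ref{th:bounded} decides when it is bounded, for all weights that
are monotone in the direction proposed in \cite{We}.

Section~\ref{sec:model} defines the algorithms, recalls the known cases
and states the results for power laws. In section~\ref{sec:rates} we
derive rate inequalities for general weights. Section~\ref{sec:star}
treats depth-zero algorithms whose worst case can be found exactly, and
section~\ref{sec:super} finds the sharp asymptotics for superlinear
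powers. Depth-one algorithms are the subject of section~\ref{sec:one}. We
close with a summary and some open questions.

\section{Model and algorithms}\label{sec:model}

\subsection{The heuristics and their approximation ratio}

Let $G=(V,E)$ be a finite simple graph. A \emph{vertex cover} is a set of
vertices meeting every edge, and $\tau(G)$ is the smallest size of such a
set. Fix a depth $k\ge0$ and positive weights $w_1,w_2,\dots$. The
algorithm of \cite{We} works on a shrinking copy of $G$, in which $d(x)$
and $N(x)$ denote the current degree and neighbourhood of $x$. Isolated
vertices are discarded, uncovered, as soon as they appear. (In \cite{We}
they are discarded when selected, which gives the same distribution of
covers.) While edges remain, a vertex $x$ is \emph{selected} with
probability proportional to $w_{d(x)}$, and the following is done.
\begin{itemize}
\item At depth zero, $x$ is covered and removed.
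\item At depth one, $N(x)$ is covered, $x$ stays uncovered, and all these
vertices are removed.
\item At depth $k\ge2$, the ball of radius $k$ around $x$ is removed. All
vertices at distance exactly $k$ are covered, and the inner ones are
treated by a rule that will not matter here.
\end{itemize}
Let $X$ be the size of the final cover. We study
\begin{equation}
\rho_k(w,\Delta)=\sup_G\frac{\E X}{\tau(G)},\qquad
\rho_k(w)=\sup_\Delta\rho_k(w,\Delta),
\end{equation}
where $G$ runs over all graphs with at least one edge and maximum degree
at most $\Delta$. At most $(\Delta+1)\tau(G)$ vertices are non-isolated,
so $1\le\rho_k(w,\Delta)\le\Delta+1$.

\subsection{Known cases and the result for power laws}

Depth zero with $w_d=d$ is Pitt's algorithm \cite{Pi} with a uniformly
chosen edge, and has ratio at most 2. Gupta et al.\ \cite{Gu} extended
this to weights of the form degree plus an offset. Depth one with $w_d=1$
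is the random greedy independent set algorithm, for which Veldt \cite{Ve}
proved the bound 2. No efficient algorithm achieves a smaller constant
under the unique games conjecture \cite{KR}, and a recent preprint
\cite{OA} obtains NP-hardness. Among deterministic rules, maximum degree
has ratio $\ln\Delta+O(1)$ \cite{Jo,Lo}, and ratios of order
$\sqrt\Delta$ are known for rules that scan the vertices in order of
degree \cite{AI,DL}. Gao et al.\ \cite{Ga} studied randomized covering
rules with a parameter that tunes between uniform and greedy choice. For
$k$-means seeding, the effect of a sampling exponent was analysed in
\cite{BNS}. We know of no earlier determination of $\rho_0$ for
$d^\alpha$ with $1<\alpha<\infty$, or of $\rho_1$ for $d^{-\beta}$ with
$0<\beta<\infty$.

\begin{theorem}\label{th:power}
For a fixed real exponent and $\Delta\to\infty$, the ratios are as
follows. The constants in $\Theta$ may depend on the exponent, and
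$c_\alpha=\alpha^{-2/\alpha}/\Gamma(1+1/\alpha)$.
\[
\begin{array}{ll|ll}
\multicolumn{2}{c|}{\rho_0\ \text{ for }\ w_d=d^\alpha}&
\multicolumn{2}{c}{\rho_1\ \text{ for }\ w_d=d^{-\beta}}\\ \hline
\alpha\le0&\Theta(\Delta)&
 \ \beta<0&\Theta(\Delta^{\min(|\beta|,1)})\\
0<\alpha<1\quad&(1+o(1))\,\Delta^{1-\alpha}&
 \ \beta=0&2-o(1)\\
\alpha=1&2-2^{1-\Delta}&
 \ 0<\beta<1\quad&\Theta\big((\ln\Delta)^{\beta/(1+\beta)}\big)\\
\alpha>1&(c_\alpha+o(1))(\ln\Delta)^{1-1/\alpha}\ &
 \ \beta=1&2-o(1)\\
&&\ \beta>1&\Theta\big(\Delta^{(\beta-1)/(2\beta)}\big)
\end{array}
\]
For fixed $k\ge2$ and any weights, $\rho_k(w,\Delta)=\Theta(\Delta)$.
\end{theorem}

The left column is proved in sections \ref{sec:star} and \ref{sec:super},
and the right column in section \ref{sec:one}.

\subsection{Limits that hold for all weights}\label{sec:limits}

Let $k\ge2$, and attach $\Delta-2$ pendant vertices to each vertex of a
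cycle of length $2k$. Wherever the first selection falls, at least
$\Delta-3$ pendant vertices lie at distance exactly $k$ from it. Hence
$\rho_k(w,\Delta)\ge(\Delta-3)/(2k)$, which proves the last statement of
Theorem~\ref{th:power}. From now on $k\in\{0,1\}$.

At these depths no weights give a constant below 2:
\begin{equation}\label{eq:two}
\rho_k(w,\Delta)\ge2-O(\ln\Delta/\Delta).
\end{equation}
This is the standard indistinguishability argument for local algorithms,
see \cite{Su}. Let $w_-$ and $w_+$ be the smallest and largest of
$w_1,\dots,w_\Delta$. Give every vertex a Poisson clock of rate $w_+$, and
let a ring at a present vertex $x$ select it with probability
$w_{d(x)}/w_+$. The selections then follow the algorithm, and a given
vertex is still present at time $T$ with probability at most $e^{-w_-T}$.
A ring at $x$ inspects and changes only $x$ and its neighbours. So the
state of a vertex at time $T$ depends only on the rings within distance
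$2\ell$, unless there is a time-ordered chain of $\ell$ rings leading to
it with steps of length at most 2. Such a chain has probability at most
$[(\Delta^2+1)w_+T]^\ell/\ell!$. Taking first $T$ and then $\ell$ large,
we see that the covering probabilities of all vertices of all
$\Delta$-regular graphs of large girth agree up to an arbitrarily small
error.

By \cite{Bo}, there are $\Delta$-regular graphs of arbitrarily large girth
in which every vertex cover contains a fraction $1-O(\ln\Delta/\Delta)$ of
the vertices. The bipartite double cover of such a graph is
$\Delta$-regular and has no smaller girth, and half of its vertices form a
cover. This gives (\ref{eq:two}).

\section{Rate inequalities for general selection weights}\label{sec:rates}

\subsection{Comparing rates}

Fix a vertex cover $C$ of the input and put $I=V\setminus C$. In upper
bounds, $C$ is always a minimum cover. Let $X_C$ and $X_I$ count the
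covered vertices in the two parts, so that $X\le|C|+X_I$. Sums over
vertices refer to the current graph, and $\sum_{uv}$ runs over its edges
with $u\in C$ and $v\in I$.

A \emph{counter} $F$ starts at zero and grows by some $f(x)\ge0$ when $x$
is selected, where $f$ may depend on the past. Its \emph{rate} is
$\dot F=\sum_xw_{d(x)}f(x)$. The expected increment in one step is
$\dot F/\sum_xw_{d(x)}$, with the same denominator for all counters.
Summing over the steps gives, for the final values,
\begin{equation}\label{eq:compare}
\dot F\le c\,\dot F'\ \text{ in every reachable state}
\quad\Longrightarrow\quad \E F\le c\,\E F'.
\end{equation}
If the weights are multiplied by factors in $[1/M,1]$, the reachable
states do not change, and the conclusion holds with $Mc$ in place of $c$.

At depth one, let $Y\le|C|$ count the vertices covered by selections in
$I$. The basic rates are
\begin{align}
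k=0:&\qquad \dot X_I=\sum_{uv}\frac{w_{d(v)}}{d(v)},&
\dot X_C&=\sum_{u\in C}w_{d(u)},\label{eq:rate0}\\
k=1:&\qquad \dot X_I=\sum_{uv}w_{d(u)},&
\dot Y&=\sum_{uv}w_{d(v)}=\sum_{v\in I}d(v)w_{d(v)}.\label{eq:rate1}
\end{align}

To treat both depths together, define
\begin{equation}
(g_d,h_d)=(w_d/d,\ d)\quad\text{for }k=0,\qquad
(g_d,h_d)=(1/w_d,\ d\,w_d)\quad\text{for }k=1.
\end{equation}
We call $w$ \emph{regular} if $g$ and $h$ are both nondecreasing. For
regular $w$ and real $K\ge2$, put $a_0=1$ and
\begin{equation}\label{eq:levels}
a_{j+1}=\min\{a:h_a\ge2h_{a_j}\},\qquad
b_j=\min\{b:g_b\ge Kg_{a_j}\}.
\end{equation}
Here $\min\emptyset=\infty$, and only indices with $a_j<\infty$ are used.
Since $h_d/d$ is nonincreasing, $a_{j+1}\ge2a_j$, and at depth zero
$a_j=2^j$. Also $b_j>a_j$. We will show that the ratio is governed by
\begin{equation}\label{eq:R}
S(K,\Delta)=\sum_{j:\ b_j\le\Delta}\frac{a_j}{b_j},\qquad
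R(w,\Delta)=\inf_{K\ge2}\,[K+S(K,\Delta)].
\end{equation}
Note that $S$ is nonincreasing in $K$.

\subsection{The upper bound for regular weights}\label{sec:upper}

Say that $u\in C$ is on \emph{level} $j$ if $a_j\le d(u)<a_{j+1}$. An edge
$uv$ with $u$ on level $j$ is \emph{steep} if $d(v)\ge b_j$, and
\emph{flat} otherwise. On a flat edge,
\begin{equation}\label{eq:flat}
g_{d(v)}<Kg_{a_j}\le Kg_{d(u)}.
\end{equation}

\subsubsection{Depth zero}

When $v\in I$ is selected, charge $1/d(v)$ to each of its edges. By
(\ref{eq:rate0}) and (\ref{eq:flat}), the charges to flat edges have rate
at most $K\dot X_C$. Their expected total is therefore at most $K|C|$. A
steep edge $uv$ with $u$ on level $j$ is charged at most $1/b_j$, and
$b_j\le\Delta$. The charge lowers $d(u)$, so each $u$ meets at most $a_j$
such charges on level $j$. Hence
\begin{equation}\label{eq:up0}
\E X\le[1+K+S(K,\Delta)]\,|C|.
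\end{equation}

\subsubsection{Depth one}

A vertex $v\in I$ is covered along an edge $uv$ when $u$ is selected. By
(\ref{eq:rate1}) and (\ref{eq:flat}), coverings along flat edges have rate
at most $K\dot Y$.

Steep edges occur only on levels with $b_j\le\Delta$. For such a level,
let $n_j$ be the number of present $v\in I$ with $d(v)\ge b_j$, and call
the level \emph{scarce} if $n_j\le|C|a_j/b_j$. The number $n_j$ never
increases, and every steep covering from level $j$ lowers it. So scarce
levels produce at most $S(K,\Delta)|C|$ steep coverings altogether.

Let $j$ be the highest of these levels that is not scarce, if there is
one. Vertices on levels up to $j$ have $h_{d(u)}<2h_{a_j}$, so the
remaining steep coverings have rate at most $2|C|h_{a_j}$. Monotonicity of
$h$ and minimality of $b_j$ give $w_{b_j}\ge w_{b_j-1}/2>w_{a_j}/(2K)$.
Consequently
\[
\dot Y\ge n_jh_{b_j}\ge|C|a_jw_{b_j}\ge\frac{|C|h_{a_j}}{2K},
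\]
and these coverings have rate at most $4K\dot Y$. By (\ref{eq:compare}),
\begin{equation}\label{eq:up1}
\E X\le[1+5K+S(K,\Delta)]\,|C|.
\end{equation}

\subsection{The lower bound for regular weights}\label{sec:lower}

We now construct graphs on which these bounds have the right order. We may
assume $R=R(w,\Delta)\ge64$, since otherwise $\rho_k\ge1$ suffices. Put
$K=R/2$, so that $S(K,\Delta)\ge K\ge32$, and let
$J=\{j:a_j\ge K,\ 2b_j\le\Delta\}$. In $S$, the terms with $a_j<K$
contribute at most $1+\log_2K$. Those with $\Delta/2<b_j\le\Delta$
contribute at most 4. Hence
\begin{equation}\label{eq:J}
\sum_{j\in J}\frac{a_j}{b_j}\ge\frac K2,\qquad
\sum_{j\in J}\frac1{2b_j}\le1 .
\end{equation}

\subsubsection{Partitions in which damage does not spread}

Let $n\ge2^{41}\Delta$ be a common multiple of the numbers $2b_j$,
$j\in J$, and let $C$ be a set of $n$ \emph{points}. For each $j\in J$ we
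will partition $C$ into \emph{blocks} of size $2b_j$. Call a set of points
\emph{closed} if it contains every block of which it contains at least
half. We claim that the partitions can be chosen so that, with
$\theta=2^{-43}$,
\begin{equation}\label{eq:closed}
\text{every set $P$ with $|P|\le\theta n$ lies in a closed set of size at
most $3|P|$.}
\end{equation}
This is a standard expansion argument, as used for expander codes
\cite{SS}. We include it because $\theta$ must not depend on the block
sizes.

Obtain the partitions by cutting independent random permutations of $C$
into consecutive pieces. Fix a family of pieces whose sizes add up to
$s\le2^{-40}n$, and expose its entries one at a time. Each entry repeats
an earlier point with conditional probability at most $2s/n$. The union
therefore has fewer than $3s/4$ points with probability at most
$2^s(2s/n)^{s/4}$. With $z=(s/n)^{1/8}$, and since $2b_j\ge8$, the number
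of families of total size $s$ is at most
\[
z^{-s}\prod_{j\in J}(1+z^{2b_j})^{n/(2b_j)}\le z^{-s}e^{nz^8}
=(n/s)^{s/8}e^s .
\]
The product of the two bounds is $[2^{5/4}e\,(s/n)^{1/8}]^s\le4^{-s}$,
whose sum over $s\ge1$ is below one. So we can fix partitions in which
every family of total size $s\le2^{-40}n$ has a union of at least $3s/4$
points.

Starting from $P$, add blocks one at a time, each lying at least half but
not entirely in the current set. When the added blocks have total size
$s$, the current set has at most $|P|+s/2$ points. As long as
$s\le2^{-40}n$, expansion gives $3s/4\le|P|+s/2$, that is,
$s\le4|P|\le2^{-41}n$. One more block adds at most $2^{-41}n$ to $s$, so
the condition $s\le2^{-40}n$ is never lost. The procedure ends in a closed
set of size at most $3|P|$, which proves (\ref{eq:closed}).

\subsubsection{The graph and its reduction}

For each block of the $j$th partition, add $m_j$ vertices, its
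\emph{twins}, joined to the points of the block. Take $m_j=a_j/4$ at depth
zero and $m_j=a_j$ at depth one. The twins form the set $I$. They have
degree $2b_j\le\Delta$, the points have degree at most
$2\max_Ja_j\le\Delta$, and $\tau\le n$.

A point is \emph{spent} once it has been selected or covered. A block is
\emph{damaged} once at least half of its points are spent. A present twin
of an undamaged block of the $j$th partition has degree greater than
$b_j$. We collect a set $P$ of \emph{seeds}:
\begin{itemize}
\item At depth zero, the seeds are the points that are selected while they
lie in no damaged block.
\item At depth one, they are the selected points, together with the points
covered by selecting a twin of an undamaged block.
\end{itemize}
Any other spent point already lay in a damaged block just before it was
spent. By induction over the steps, every closed set containing $P$
contains all spent points.

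We next bound the rate of the counter $|P|$. At depth zero, let $u$ be a
point of degree $d$ lying in no damaged block. The partitions with $a_j<d$
supply fewer than $d/2$ of its neighbours. Each other neighbour $v$ has
$g_{d(v)}\ge g_{b_j}\ge Kg_{a_j}\ge Kg_d$. Thus
$\sum_{v\in N(u)}g_{d(v)}\ge Kw_d/2$, and by (\ref{eq:rate0}) the rate of
$|P|$ is at most $(2/K)\dot X_I$.

At depth one, the twins of a block all disappear in the same step. A
present point $u$ thus has degree $d(u)=\sum_{j\in J(u)}a_j\ge K$, where
$J(u)$ lists the partitions in which its block still has twins. The rate
of $|P|$ is at most
\[
\sum_{u\in C}\Big[w_{d(u)}+\sum_{j\in J(u)}a_jw_{b_j}\Big]
\le\frac1K\sum_{u\in C}\Big[h_{d(u)}+\sum_{j\in J(u)}h_{a_j}\Big]
\le\frac3K\sum_{u\in C}h_{d(u)}=\frac3K\dot X_I ,
\]
because $h_{a_j}$ at least doubles from one level to the next. At both
depths, therefore,
\begin{equation}\label{eq:seeds}
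\E|P|\le\frac3K\,\E X .
\end{equation}

Suppose that finally $|P|\le\theta n$. By (\ref{eq:closed}) at most $n/2$
points are spent, so at least half of the blocks of each partition contain
an unspent point. Such a point is uncovered, which forces all twins of
these blocks into the cover. By (\ref{eq:J}),
$X\ge\sum_Jm_jn/(4b_j)\ge nK/32$. If this case has probability at least
$1/2$, then $\E X\ge nK/64$. Otherwise $\E|P|\ge\theta n/2$, and
(\ref{eq:seeds}) gives $\E X\ge\theta nK/6$. In both cases
$\E X/\tau\ge\theta R/12$.

The selection probabilities entered (\ref{eq:up0}), (\ref{eq:up1}) and
(\ref{eq:seeds}) only through (\ref{eq:compare}). We have therefore proved
the following.

\begin{theorem}\label{th:regular}
Let $k\in\{0,1\}$, let $\bar w$ be regular, and let
$\bar w_d/M\le w_d\le\bar w_d$ for all $d$. Then, for every $\Delta$,
\[
2^{-47}M^{-1}R(\bar w,\Delta)\le\rho_k(w,\Delta)\le6M\,R(\bar w,\Delta).
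\]
\end{theorem}

\subsection{Monotone weights with a bounded ratio}\label{sec:bounded}

Now let $w$ be any nondecreasing sequence if $k=0$, and any nonincreasing
sequence if $k=1$. Define
\begin{equation}\label{eq:bar}
\bar w_d=d\max_{a\le d}\frac{w_a}a\quad(k=0),\qquad
\bar w_d=\frac1d\max_{a\le d}a\,w_a\quad(k=1),\qquad
M=\sup_d\frac{\bar w_d}{w_d}.
\end{equation}
Then $\bar w\ge w$, and $\bar w$ is regular. For $k=1$ this uses
$\bar w_{d+1}\le\max(\bar w_d,w_{d+1})=\bar w_d$. If $M<\infty$,
Theorem~\ref{th:regular} applies. We show that $M=\infty$ makes the ratio
unbounded.

\subsubsection{Depth zero}

If $M=\infty$, then for every $D>1$ there are $b<a$ with
$w_b/b\ge Dw_a/a$. Since $w_b\le w_a$, we have $a\ge Db$. Take the
complete bipartite graph with $|C|=2b$ and $|I|=a$, and freeze the
counters as soon as $X_C\ge b$ or $X_I\ge a/2$. Until then
$\dot X_I\ge aw_b/2$ and $\dot X_C\le2bw_a\le(4/D)\dot X_I$. The frozen
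values satisfy $X_C+2X_I/D\ge b$. Hence $(6/D)\,\E X_I\ge b$, and the
ratio is at least $D/12$.

\subsubsection{Depth one}

We first show that, for integers $K,a,b$,
\begin{equation}\label{eq:hub}
4\le K\le a\le b,\quad h_a\ge K^2h_b
\quad\Longrightarrow\quad\rho_1(w,bK/2)\ge K/24 .
\end{equation}
Put $m=\lceil a/K\rceil\le2a/K$ and $r=\lfloor b/(2m)\rfloor\ge b/(4m)$.
Take $r$ disjoint complete bipartite graphs, each with $m$ \emph{centres}
and $a$ \emph{outer} vertices. Add $b$ \emph{hubs} joined to all outer
vertices. The degrees $a$, $m+b$ and $ra$ are at most $bK/2$, and
$\tau\le rm+b\le3b/2$.

Selecting a centre covers the outer vertices of its copy. Selecting a hub
covers all remaining outer vertices and ends the process. Until an outer
vertex is selected, the probability of selecting one in a given step is at
most
\[
\frac{aw_{m+b}}{mw_a}\le\frac{a^2h_b}{mb\,h_a}\le\frac mb .
\]
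There are at most $r$ such steps. So with probability at least $1/2$, all
$ra\ge bK/8$ outer vertices are covered. This proves (\ref{eq:hub}).

If $M=\infty$, then for every $K\ge4$ there are $a\le b$ with
$h_a/h_b\ge K^2\max_{x,y\le K}h_x/h_y$. If $a<K$, then $b>K$ and
$h_K\ge K^2h_b$, so we may replace $a$ by $K$. Now (\ref{eq:hub}) applies,
and the ratio is unbounded.

Finally, since $S$ is nonincreasing in $K$, the quantity
$R(\bar w,\Delta)$ is bounded in $\Delta$ exactly when
$\sup_\Delta S(K,\Delta)$ is finite for some $K$. This completes the
classification.

\begin{theorem}\label{th:bounded}
Let $w$ be positive, and nondecreasing if $k=0$ or nonincreasing if $k=1$.
Then $\rho_k(w)<\infty$ if and only if $M<\infty$ in (\ref{eq:bar}) and,
for some $K\ge2$, the sequences (\ref{eq:levels}) formed from $\bar w$
satisfy $\sum_ja_j/b_j<\infty$.
\end{theorem}

For example, $w_d=d\ln(ed)$ at depth zero and $w_d=1/\ln(ed)$ at depth one
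are regular and have $b_j\ge a_j^2$ for $K=2$. Both have a bounded ratio,
although their bias relative to the rules of Pitt and Veldt is unbounded.

\section{The solvable case of linear and sublinear weights at depth zero}
\label{sec:star}

Let $\varphi(a)$ be the expected size of the cover that the depth-zero
algorithm constructs on a star with $a$ leaves. For any weights,
\begin{equation}\label{eq:phi}
\varphi(0)=0,\qquad\varphi(a)=1+r_a\varphi(a-1),\qquad
r_a=\frac{aw_1}{w_a+aw_1}.
\end{equation}
Assume that $w_d$ is nondecreasing and $w_d/d$ is nonincreasing. Then
$r_a$ is nondecreasing, and induction shows that
$\nabla\varphi(a)=\varphi(a)-\varphi(a-1)$ is nonnegative. Also
$\nabla\varphi(a)=1-(1-r_a)\varphi(a-1)\le1$.

On an arbitrary graph, consider the number of vertices covered so far plus
$\sum_{u\in C}\varphi(d(u))$. Its expected increment, multiplied by the
total weight, is at most
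\[
\sum_{u\in C}w_{d(u)}\big[1-\varphi(d(u))\big]
+\sum_{uv}\Big[\frac{w_{d(v)}}{d(v)}-w_{d(v)}\nabla\varphi(d(u))\Big].
\]
The second bracket is at most $w_1[1-\nabla\varphi(d(u))]$, which is
nonnegative. A vertex $u$ of degree $a$ therefore contributes at most
$w_a[1-\varphi(a)]+aw_1[1-\nabla\varphi(a)]$, and this vanishes by
(\ref{eq:phi}). Thus $\E X\le\varphi(\Delta)|C|$, and for these weights
the star is exactly the worst input:
\begin{equation}\label{eq:star}
\rho_0(w,\Delta)=\varphi(\Delta).
\end{equation}

For the linear weights $w_d=Ad+B$ of \cite{We}, with $A>0$ and $B\ge0$,
this gives $\rho_0(w)=2+B/A$. For $w_d=d$ it gives
$\varphi(\Delta)=2-2^{1-\Delta}$.

For $w_d=d^\alpha$ with $0<\alpha<1$ we have $r_a=1/(1+a^{\alpha-1})$.
Iterating (\ref{eq:phi}) yields, for fixed $\varepsilon\in(0,1)$,
\[
\sum_{0\le i\le\varepsilon\Delta}
\big(r_{\lceil(1-\varepsilon)\Delta\rceil}\big)^i
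\le\varphi(\Delta)\le\frac1{1-r_\Delta}=1+\Delta^{1-\alpha}.
\]
The left side is $(1+o(1))[(1-\varepsilon)\Delta]^{1-\alpha}$, so
$\rho_0=(1+o(1))\Delta^{1-\alpha}$. For $\alpha\le0$ we have
$r_a\ge a/(a+1)$. Induction then gives $\varphi(\Delta)\ge\Delta/2$, and
$\rho_0=\Theta(\Delta)$.

\section{Depth-zero algorithms with superlinear selection weights}
\label{sec:super}

Let $w_d=d^\alpha$ with $\alpha>1$. Theorem~\ref{th:regular} already gives
the order of the ratio, and we now determine its constant. Write
\[
p=1/\alpha,\qquad\gamma=\Gamma(1+p),\qquad L=\ln\Delta .
\]
We run the algorithm in continuous time. Each vertex $x$ receives an
independent exponential threshold $\xi_x$ of mean one. Let $D_x(t)$ be its
current degree, set to zero after its removal. The vertex is selected when
its accumulated hazard $\int_0^tD_x^\alpha$ reaches $\xi_x$. Since the
exponential law has no memory, the order of the selections has the
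required distribution.

\subsection{Upper bound}

Let $\tilde D_x(t)$ be the degree of $x$ in the process in which $\xi_x$
is replaced by $\infty$, and put $H_x(t)=\int_0^t\tilde D_x^\alpha$. The
function $\tilde D_x$ is nonincreasing and independent of $\xi_x$. The two
processes agree until $x$ is selected. Given all other thresholds, $x$ is
therefore covered with probability $1-e^{-H_x(\infty)}$, and $D_x(t)$ has
mean $\tilde D_x(t)e^{-H_x(t)}$. We estimate
\[
Q_x=\int_0^\infty t^{p-1}\tilde D_x(t)\,e^{-H_x(t)}\,dt
\]
from below on $I$ and from above on $C$.

Monotonicity gives $H_x(t)\ge t\tilde D_x(t)^\alpha$. Since $p<1$, it
follows that $t^{p-1}\tilde D_x\ge H_x^{p-1}H_x'$. Hence
\begin{equation}\label{eq:Qlow}
Q_x\ge\int_0^{H_x(\infty)}y^{p-1}e^{-y}\,dy
\ge\Gamma(p)\big(1-e^{-H_x(\infty)}\big).
\end{equation}
The last step holds because a gamma variable of shape $p<1$ is
stochastically smaller than one of shape 1.

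For the upper estimate we split the integral into three parts. The range
$t\le\Delta^{-\alpha}$ contributes at most $\alpha$, because
$\tilde D_x\le\Delta$. The range $t\ge1$ contributes at most
$\int H_x'e^{-H_x}\le1$, because $\tilde D_x$ is an integer and so
$\tilde D_x\le\tilde D_x^\alpha$. By H\"older's inequality, the middle
range contributes at most
\[
\Big(\int_0^\infty H_x'e^{-\alpha H_x}dt\Big)^p
\Big(\int_{\Delta^{-\alpha}}^1\frac{dt}t\Big)^{1-p}
\le\alpha^{-p}(\alpha L)^{1-p}.
\]
At all times $\sum_{v\in I}D_v\le\sum_{u\in C}D_u$. Together with
(\ref{eq:Qlow}), this gives
\[
\Gamma(p)\,\E X_I\le\sum_{v\in I}\E Q_v\le\sum_{u\in C}\E Q_u
\le\big(\alpha+1+\alpha^{1-2p}L^{1-p}\big)|C|.
\]
Using $\Gamma(p)=\alpha\gamma$ and $\gamma>0.88$, we obtain for every
$\Delta$
\begin{equation}\label{eq:sharpup}
\rho_0(w,\Delta)\le c_\alpha(\ln\Delta)^{1-1/\alpha}+4 .
\end{equation}

\subsection{Lower bound}

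The classical bad example for the maximum-degree rule joins a set $C$ to
one class of vertices of each degree \cite{Jo}. Against a random rule it
has to be thinned, so that enough of $C$ survives until the last classes
are removed. Fix $\varepsilon\in(0,1/4)$, let $\Delta$ be large, and put
\[
\lambda=\big\lceil(1+4\varepsilon)\gamma(\alpha^2L)^p\big\rceil .
\]
Let $C$ consist of $n=\Delta^2$ points. For each multiple $b$ of $\lambda$
in $[\Delta^\varepsilon,\Delta]$, choose $\lfloor n/b\rfloor$ disjoint
blocks of $b$ points. For each block add one vertex $v\in I$ joined to its
points, and write $b_v=b$. Points have degree at most $\Delta/\lambda$,
and $\tau\le n$.

We compare the process with a deterministic trajectory. Put
$t_0=(\gamma/\Delta)^\alpha$, $T=\Delta^{-\varepsilon\alpha}$ and
$\eta=(1+\varepsilon)\gamma/\lambda$. For $0\le t\le T$, define
\begin{equation}\label{eq:traj}
q(t)^\alpha=(1-\varepsilon)^\alpha
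-\alpha\eta^\alpha\int_0^t\frac{ds}{\max(s,t_0)},\qquad
\kappa(t)=\frac{\eta}{q(t)\max(t,t_0)^p},\qquad
\Lambda(t)=\int_0^t\kappa^\alpha .
\end{equation}
The first integral is at most $1+\ln(T/t_0)\le\alpha L$. So the subtracted
term is at most $[(1+\varepsilon)/(1+4\varepsilon)]^\alpha$, which is
smaller than $(1-\varepsilon)^\alpha$. Hence $q$ is decreasing and bounded
below by a constant $q_*>0$ independent of $\Delta$. Differentiating gives
$q'/q=-\kappa^\alpha$, that is, $q=(1-\varepsilon)e^{-\Lambda}$.

With probability $1-o(1)$, the thresholds have the following three
properties.
\begin{enumerate}
\item[(i)] For all $v\in I$ and $t\le T$, more than $b_vq(t)$ points $u$
of the block of $v$ have $\xi_u>\Lambda(t)$.
\item[(ii)] For all $u\in C$ and $0<y\le T$, fewer than $\eta y^{-p}$ of
the original neighbours $v$ of $u$ have $\xi_v>b_v^\alpha y$.
\item[(iii)] Every $v\in I$ with $b_v\ge\Delta^{2\varepsilon}$ has
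$\xi_v<b_v^\alpha q_*^\alpha T$.
\end{enumerate}
The graph has $O(\Delta^3)$ vertices, so it suffices to find
superpolynomially small failure probabilities for each vertex.

For (i), note that $e^{-\Lambda}-q\ge\varepsilon q_*$. By the
Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}, the empirical
distribution function of $b$ independent samples deviates somewhere by at
least $z$ with probability at most $2e^{-2bz^2}$. We use this with
$z=\varepsilon q_*$ and $b=b_v\ge\Delta^\varepsilon$.

For $y\le t_0$, property (ii) holds because
$\Delta/\lambda<\eta t_0^{-p}$. For larger $y$, the count is a sum of
independent indicators with mean at most
\[
\sum_{i\ge1}e^{-(i\lambda)^\alpha y}\le\mu(y):=\gamma y^{-p}/\lambda,
\qquad\text{where }\mu(y)\ge\gamma\Delta^\varepsilon/\lambda .
\]
By Chernoff's bound it reaches $(1+\varepsilon/3)\mu(y)$ with probability
at most $e^{-\varepsilon^2\mu(y)/27}$. Apply this at the $O(L)$ points
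$y=t_0(1+\varepsilon/3)^{\alpha i}$ in $[t_0,T]$. The count is
nonincreasing in $y$ and $(1+\varepsilon/3)^2<1+\varepsilon$, so (ii)
follows. Property (iii) fails for a given $v$ with probability at most
$\exp(-q_*^\alpha\Delta^{\varepsilon\alpha})$.

Assume (i)--(iii). We claim that, for all $t\le T$,
\begin{equation}\label{eq:boot}
D_v(t)>b_vq(t)\ \text{ for all unselected }v\in I,\qquad
D_u(t)<\kappa(t)\ \text{ for all }u\in C.
\end{equation}
Suppose not. The process is right-continuous and $q,\kappa$ are
continuous, so there is a first time $\sigma$ at which (\ref{eq:boot})
fails. By time $\sigma$ each point has accumulated hazard at most
$\Lambda(\sigma)$. The points with $\xi_u>\Lambda(\sigma)$ are thus
unselected, and (i) gives the first inequality at $\sigma$. Each
unselected $v$ has accumulated hazard at least
$b_v^\alpha q(\sigma)^\alpha\sigma$, so its threshold exceeds this value.
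If $\sigma>t_0$, then (ii) with $y=q(\sigma)^\alpha\sigma$ gives the
second inequality at $\sigma$. If $\sigma\le t_0$, it follows from
$D_u\le\Delta/\lambda<\eta t_0^{-p}$. This contradiction proves
(\ref{eq:boot}).

By (\ref{eq:boot}) and (iii), every $v$ with
$b_v\ge\Delta^{2\varepsilon}$ is covered by time $T$. There are
$(1-2\varepsilon-o(1))\,nL/\lambda$ such vertices. Therefore
\[
\rho_0(w,\Delta)\ge\Big(\frac{1-2\varepsilon}{1+4\varepsilon}-o(1)\Big)
c_\alpha L^{1-p}.
\]
Letting $\varepsilon\to0$ and comparing with (\ref{eq:sharpup}), we
conclude that
\begin{equation}
\rho_0(w,\Delta)=(1+o(1))\,
\frac{\alpha^{-2/\alpha}}{\Gamma(1+1/\alpha)}\,(\ln\Delta)^{1-1/\alpha}.
\end{equation}

\section{Depth-one algorithms: losing and regaining the factor two}
\label{sec:one}

\subsection{Inverse-degree selection and generalized leaf removal}

Consider the weights
\begin{equation}\label{eq:family}
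w_d=A\,\delta_{d,1}+B+B'/d,\qquad A,B,B'\ge0,\quad B+B'>0 .
\end{equation}
They include uniform selection, the generalized leaf removal of \cite{We},
and inverse-degree selection. We show $\E X\le2\tau(G)$ by induction on
$|V|$, for $G$ without isolated vertices.

If $|V|\le2\tau(G)$ there is nothing to prove, an observation familiar
from the Nemhauser--Trotter reduction \cite{NT}. Otherwise $|I|>|V|/2$.
Selecting $x$ costs $d(x)$ and lowers the minimum cover size by at least
$c(x)=|C\cap(N(x)\cup\{x\})|$. By the induction hypothesis it is enough to
show
\[
\sum_xw_{d(x)}\,[\,d(x)-2c(x)\,]\le0 .
\]
This is linear in $w$, so we check the three terms of (\ref{eq:family})
separately.
\begin{itemize}
\item For $\delta_{d,1}$, note that $c(x)\ge1$ for every $x$.
\item For the constant term,
$\sum_xc(x)\ge\sum_{u\in C}d(u)\ge|E|=\frac12\sum_xd(x)$.
\item For $1/d$, every $v\in I$ has $c(v)=d(v)$, so
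$\sum_xc(x)/d(x)\ge|I|>|V|/2$.
\end{itemize}
Together with (\ref{eq:two}), this proves the following. Its case $A=B'=0$
is Veldt's theorem \cite{Ve}.

\begin{theorem}\label{th:two}
All weights of the form (\ref{eq:family}) have $\rho_1(w)=2$.
\end{theorem}

The inverse-degree rule works for a different reason than the uniform one.
Under uniform selection, the two ends of each edge are equally likely to
be chosen. Under inverse-degree selection, every vertex causes coverings
at the same rate $d\,w_d=1$. The larger of the sets $I$ and $C$ then
removes the smaller one faster than it is removed itself.

\subsection{Weaker bias}

Let $w_d=d^{-\beta}$ with $0<\beta<1$. These weights are regular, with
\[
a_{j+1}=\lceil2^{1/(1-\beta)}a_j\rceil,\qquad
b_j=\lceil K^{1/\beta}a_j\rceil .
\]
Each term of $S(K,\Delta)$ lies between $K^{-1/\beta}/2$ and
$K^{-1/\beta}$. The number of terms is $O(\ln\Delta)$, and it is
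$\Theta(\ln\Delta)$ for $K\le\ln\Delta$. Minimizing
$K+K^{-1/\beta}\ln\Delta$ in Theorem~\ref{th:regular} gives
\begin{equation}
\rho_1(w,\Delta)=\Theta\big((\ln\Delta)^{\beta/(1+\beta)}\big).
\end{equation}
The exponent grows with $\beta$, but the levels $a_j$ also move apart. At
$\beta=1$ only one level is left, which is why the ratio becomes bounded
again.

Unlike uniform selection, the inverse-degree rule does not tolerate a
logarithmic factor. The weights $w_d=\ln(ed)/d$ are regular, with
$a_{j+1}=\lceil ea_j^2\rceil$. Here $b_j\ge Ka_j$ for all $j$, and
$b_j\le\lceil4Ka_j\rceil$ once $a_j\ge K$. There are
$\Theta(\ln\ln\Delta)$ levels below $\Delta$, so
$\rho_1(w,\Delta)=\Theta(\sqrt{\ln\ln\Delta})$.

For a bias in the wrong direction, $\beta<0$, equation (\ref{eq:rate1})
gives $\dot X_I\le\Delta^{|\beta|}\dot Y$. Hence
$\rho_1\le1+\min(\Delta^{|\beta|},\Delta)$. On the star with $\Delta$
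leaves, the centre is selected with probability
$\Delta^{|\beta|}/(\Delta^{|\beta|}+\Delta)$. This gives
$\rho_1\ge\Delta^{\min(|\beta|,1)}/2$.

\subsection{Stronger bias}

Finally, let $h_d=d\,w_d$ be nonincreasing. Define $K_*$ as the least
positive integer $K$ with
\begin{equation}\label{eq:Kstar}
h_K\le K^2h_{\lceil\Delta/K\rceil}.
\end{equation}
It exists because $K=\Delta$ satisfies (\ref{eq:Kstar}).

For the upper bound put $K=K_*$. Selections of vertices $u\in C$ with
$d(u)\le K$ cover at most $K|C|$ vertices in total. Selections of the
other vertices of $C$ cause coverings at rate at most $|C|h_K$. The graph
has at most $\Delta|C|$ edges, so at most $K|C|$ vertices of $I$ have
degree above $\lceil\Delta/K\rceil$. While at least $2K|C|$ vertices of
$I$ are present, we therefore have
\[
\dot Y\ge K|C|\,h_{\lceil\Delta/K\rceil}\ge|C|h_K/K .
\]
By (\ref{eq:compare}), the coverings of the second kind during this stage
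have expected total at most $K|C|$. After this stage fewer than $2K|C|$
vertices of $I$ remain. Altogether $\E X\le(1+4K)|C|$.

For the lower bound we may assume $K_*\ge5$. Put $K=a=K_*-1$ and
$b=\lceil\Delta/K\rceil$. Since (\ref{eq:Kstar}) fails, $h_a>K^2h_b$. This
forces $b>a$, and hence $bK/2\le\Delta$. Now (\ref{eq:hub}) applies. For
all weights with nonincreasing $d\,w_d$ we thus obtain
\begin{equation}
K_*/30\le\rho_1(w,\Delta)\le1+4K_* .
\end{equation}
For $w_d=d^{-\beta}$ with $\beta>1$, condition (\ref{eq:Kstar}) reads
$\lceil\Delta/K\rceil^{\beta-1}\le K^{\beta+1}$. Hence
$K_*=\Theta(\Delta^{(\beta-1)/(2\beta)})$, which completes the proof of
Theorem~\ref{th:power}.

\section{Summary and outlook}\label{sec:end}

We have determined which of Weigt's heuristics, with positive weights that
are monotone in the natural direction, have a bounded approximation ratio
in expectation. Among power laws there are exactly three: $w_d=d$ at depth
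zero, and $w_d=1$ and $w_d=1/d$ at depth one. Each has ratio 2, which no
choice of weights or depth improves. Generalized leaf removal keeps this
factor for every strength of its preference for leaves, so its gain on
random graphs costs nothing in the worst case. For the other power laws we
found the order of the ratio, and at depth zero with positive exponent
also its leading constant.

Several questions remain open.
\begin{itemize}
\item At depth one, the unbounded ratios are determined only up to
constant factors. The constants in Theorem~\ref{th:regular} were not
optimized either.
\item Theorem~\ref{th:bounded} assumes monotone weights.
Theorem~\ref{th:regular} also covers bounded perturbations of regular
weights, but we have no criterion for arbitrary sequences.
\item We have not computed the typical performance of inverse-degree
selection. It would be interesting to know which weights of ratio 2 give
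the smallest covers on random graphs of a given mean degree. The rate
equations of \cite{We} are a natural starting point.
\end{itemize}

\end{document}
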